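# The Sharp Dimension Bound for Solution Sets of Vector Variational Inequalities with Hölder $p$-Semimonotone Mappings

Claude

*Autonomous unpublished manuscript*

We study vector variational inequalities with $m$ criteria on a bounded convex subset of a Banach space, ordered by moving cones with a common interior point. The mapping is assumed to be $p$-monotone and $\gamma$-Hölder in one variable, and Lipschitz in $k$ linear functionals of the other. We prove that the solution set has upper box dimension at most $(m-1)\max\{p/2,\,p-1-\gamma\}+k(p-1)$. For all $p\ge2$ and $0<\gamma\le1$ we construct problems on Hilbert balls whose solution sets have exactly this Hausdorff dimension. For Lipschitz mappings the examples are finite dimensional. For gradient mappings with $k=0$ the optimal bound is $(m-1)p/2$.

## 1. Introduction

The study of vector variational inequalities goes back to Giannessi [1]. Chen [2] proved existence theorems for scalar inequalities with semimonotone operators, which are monotone in one variable and completely continuous in the other. Fang and Huang [3] added a relaxation term, and Zheng [4] treated vector problems. Khan [5] combined these extensions and stated existence results for generalized relaxed semimonotone mappings. The strongest monotonicity condition on his list is $p$-monotonicity [5, Remark 3(iii)]. For a scalar operator of one variable, it makes the solution unique. It is natural to ask how far the conclusions of [5] can be strengthened towards uniqueness when there are several criteria and a completely continuous variable.

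The closest earlier result that we know is that of Lee, Kim, Lee, and Yen [6]. For strongly monotone Lipschitz mappings ($p=2$), they represent the solution set as a continuous image of a set of weights. Hamada and Ichiki [7] treat strongly convex $C^1$ programs in a similar way, and Hieu [8] counts connected components for monotone affine problems. For general $p$, the usual stability argument (compare [9]) gives Hölder dependence on the weights with exponent $1/(p-1)$. With $m$ criteria and $k$ further Lipschitz parameters, this bounds the dimension of the solution set by $(m-1+k)(p-1)$. We know of no better published estimate.

In this paper, we show that the optimal bound, for mappings that are $\gamma$-Hölder in the monotone variable (Definition 10), is

$$d=(m-1)q+k(p-1),\qquad q=\max\Big\{\frac p2,\;p-1-\gamma\Big\}.\tag{1}$$

This is smaller than the estimate above whenever $p>2$ and $m\ge2$. For two Lipschitz criteria and $k=0$, the largest possible dimension is $p/2$ when $p\le4$ and $p-2$ when $p\ge4$. For gradients it remains $p/2$ throughout.

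The upper bound applies Minty's change of variables [10] at every scale. The examples with $p>2+2\gamma$ use lacunary series that enclose area at every scale. This device comes from Young's work on Stieltjes integration [11], and it is related to the vertical curves in the Heisenberg group studied in [12].

## 2. Preliminaries

We fix $p\ge2$ and $0<\gamma\le1$, and $q$ is always the number in (1). All spaces are real. A complex Hilbert space carries the real part of its inner product. The symbol $\Delta$ denotes the increment of a quantity between the two points under consideration. We write $a\lesssim b$ if $a\le Cb$ with $C$ independent of these points, and $a\asymp b$ if $a\lesssim b\lesssim a$.

If $n(S,r)$ is the least number of sets of diameter at most $r$ that cover $S$, then the upper box dimension of $S$ is
$$\overline{\dim}_B S=\limsup_{r\to0}\frac{\log n(S,r)}{\log(1/r)}.$$
It is at least the Hausdorff dimension.

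**Definition 1.** Let $H$ be a Hilbert space. A mapping $M:H\to H$ is of class $\mathcal M(p,\gamma)$ if, on every bounded set,
$$\langle\Delta M,\Delta x\rangle\gtrsim\|\Delta x\|^p,\qquad\|\Delta M\|\lesssim\|\Delta x\|^\gamma.$$
In particular, $\mathcal M(p,1)\subset\mathcal M(p,\gamma)$.

**Definition 2.** For $a\ge1$, an *$a$-arc* is a mapping $\zeta:[0,1]\to H$ with $\|\Delta\zeta\|\asymp|\Delta t|^{1/a}$. Two mappings $M_0,M_1:H\to H$ *generate* a curve $\zeta$ if
$$(1-t)M_0(\zeta(t))+tM_1(\zeta(t))=0,\quad\forall t\in[0,1].$$

We use the following two known results.

**Lemma 3** (see [13]). *For each $a\ge1$, some Euclidean space contains an $a$-arc.*

**Lemma 4** (see [14, Theorem 1.2]). *If $x=\sum_i\mu_ia_i$ is a finite convex combination in a Hilbert space and $p\ge2$, then*
$$\sum_i\mu_i\|a_i-x\|^p\le\frac12\sum_{i,j}\mu_i\mu_j\|a_i-a_j\|^p.$$

Next, we record two estimates for lacunary sums.

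**Lemma 5.** *Let $\nu_j=\nu_0b^j$ for $j\ge0$, where $\nu_0>0$ and $b>1$.*

(i) *If $0<a<c$, then $\sum_j\nu_j^{-a}\min\{1,\nu_j\tau\}^c\lesssim\tau^a$ for $\tau>0$.*

(ii) *Given $0<\beta<1$, one can choose $\nu_0\le1$ and $b\le2$ so that $\sum_j\nu_j^{-\beta}\sin(\nu_j\tau)\asymp\tau^\beta$ for $0<\tau\le1$.*

*Proof.* For (i), split the sum at $\nu_j\tau=1$ into two geometric series. The upper estimate in (ii) follows from (i).

For the lower estimate, put $g(v)=e^{-\beta v}\sin(e^v)$. This function is continuous and decays exponentially at both ends of $\mathbb R$. Its integral is $I=\int_0^\infty s^{-1-\beta}\sin s\,ds$, which is positive because $s^{-1-\beta}$ is strictly decreasing. The Riemann sums $\kappa\sum_{j\ge0}g(v+j\kappa)$ therefore tend to $I$ as $(\kappa,v)\to(0^+,-\infty)$. Choose $0<\kappa\le\log2$ and $v_0\le0$ so that they exceed $I/2$ for all $v\le v_0$. It remains to take $b=e^\kappa$, $\nu_0=e^{v_0}$, and $v=\log(\nu_0\tau)$. $\square$

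The next lemma turns monotone data on a curve into a Lipschitz monotone mapping on a larger space. The first part of its proof follows the extension method of Debrunner and Flor [15] and Minty [16].

**Lemma 6.** *Let $H$ be a Hilbert space, $D\in L(H,H)$, and let $Q=-Q\subset H$ be compact and convex. Suppose that $z,u:[0,1]\to Q$ satisfy*
$$\langle\Delta u,\Delta z\rangle\ge c\,(\|D\Delta z\|^p+\|D\Delta u\|^p)\tag{2}$$
*for some $c>0$. Then there is a Lipschitz mapping $M:H^2\to H^2$ such that*

(i) *$M(z(t),u(t))=(u(t),0)$ for all $t$;*

(ii) *$M(2Q\times2Q)\subset3Q\times3Q$;*

(iii) *$\langle\Delta M,\Delta(x,y)\rangle\gtrsim\|D\Delta x\|^p+\|D\Delta y\|^p$ on bounded subsets of $H^2$.*

*Proof.* By Zorn's lemma, the pairs $(z(t),u(t))$ lie in a set $\Gamma\subset Q\times H$ that is maximal subject to
$$\langle b-b',a-a'\rangle\ge c\|D(a-a')\|^p,\quad\forall(a,b),(a',b')\in\Gamma.\tag{3}$$
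Fix $w\in H$. For $(a,b)\in\Gamma$, consider the closed set
$$Q_{a,b}=\{x\in Q:\langle b-w+x,a-x\rangle\ge c\|D(a-x)\|^p\}.$$
Let $(a_i,b_i)\in\Gamma$ be finitely many pairs, and let $x=\sum\mu_ia_i$ be a convex combination. By (3) and Lemma 4,
$$\sum_i\mu_i\langle b_i-w+x,a_i-x\rangle=\frac12\sum_{i,j}\mu_i\mu_j\langle b_i-b_j,a_i-a_j\rangle\ge c\sum_i\mu_i\|D(a_i-x)\|^p.$$
Hence $x\in Q_{a_i,b_i}$ for some $i$ with $\mu_i>0$. The KKM lemma, applied on the simplex of coefficients $\mu$, gives the finite intersection property. So all the sets $Q_{a,b}$ have a common point $R(w)$.

By maximality, $(R(w),w-R(w))\in\Gamma$. By (3), this is the only pair in $\Gamma$ with sum $w$. Thus $R:H\to Q$ satisfies $R(z(t)+u(t))=z(t)$ and
$$\langle\Delta w-\Delta R,\Delta R\rangle\ge c\|D\Delta R\|^p.\tag{4}$$
In particular, $R$ is nonexpansive. Interchanging $z$ and $u$ gives $R':H\to Q$ satisfying (4) and $R'(z(t)+u(t))=u(t)$.

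With $R$ and $R'$ evaluated at $w=x+y$, define
$$2M(x,y)=(x-R,\;R)+(R',\;y-R')+(y,\;-x).$$
This mapping is Lipschitz and satisfies (i) and (ii). Expanding, we find
$$\begin{aligned}2\langle\Delta M,\Delta(x,y)\rangle={}&\langle\Delta w-\Delta R,\Delta R\rangle+\|\Delta x-\Delta R\|^2\\&+\langle\Delta w-\Delta R',\Delta R'\rangle+\|\Delta y-\Delta R'\|^2.\end{aligned}$$
Since $p\ge2$, on bounded sets we have $\|D\Delta x\|^p\lesssim\|D\Delta R\|^p+\|\Delta x-\Delta R\|^2$, and likewise for $y$ and $R'$. Now (iii) follows from (4). $\square$

**Lemma 7.** *On some Euclidean space there are two gradients of convex functions, both of class $\mathcal M(p,1)$, that generate a $(p/2)$-arc.*

*Proof.* Take a $(p/2)$-arc $\zeta_1$ in $\mathbb R^n$. Put $\zeta(t)=(t,\zeta_1(t))$ and $e_0=(1,0)\in\mathbb R\times\mathbb R^n$. Choose $c>0$ with $c\|\Delta\zeta\|^p\le|\Delta t|^2/2$, and define the convex function
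$$\psi(x)=\max_{0\le t\le1}\Big\{t\langle e_0,x\rangle-\frac{t^2}2+c\|x-\zeta(t)\|^p\Big\}.$$
Then $\psi(x)\ge s\langle e_0,x\rangle-s^2/2$, with equality at $x=\zeta(s)$. Hence $se_0\in\partial\psi(\zeta(s))$.

Clarkson's inequality, applied to each function in the maximum, gives
$$\psi\Big(\frac{x+y}2\Big)\le\frac{\psi(x)+\psi(y)}2-c\,2^{-p}\|y-x\|^p.$$
Adding the subgradient inequalities from $x$ and $y$ to their midpoint, we get $\langle\Delta v,\Delta x\rangle\gtrsim\|\Delta x\|^p$ for pairs $(x,v)$ in the graph of $\partial\psi$.

Let $M_0$ be the gradient of the Moreau envelope of $\psi$. It is nonexpansive, and $M_0(w)=v$ exactly when $w=x+v$ with $v\in\partial\psi(x)$. On bounded sets,
$$\langle\Delta M_0,\Delta w\rangle=\langle\Delta v,\Delta x\rangle+\|\Delta v\|^2\gtrsim\|\Delta w\|^p.$$
Finally, $M_0$ and $M_1=M_0-e_0$ generate the $(p/2)$-arc $\zeta(t)+te_0=(2t,\zeta_1(t))$. $\square$

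The following lemma will supply the completely continuous variable. It uses McShane's extension formula [17].

**Lemma 8.** *There exist a $(p-1)$-arc $\sigma=(\sigma_1,\dots,\sigma_n)$ in some $\mathbb R^n$, with $\sigma_1(s)=s$, and a mapping $N:[0,1]\times\mathbb R^n\to\mathbb R^n$, Lipschitz on bounded sets, such that*
$$N(s,\sigma(s))=0,\qquad\langle N(s,y)-N(s,x),y-x\rangle\gtrsim\|y-x\|^p$$
*uniformly in $s$.*

*Proof.* Obtain $\sigma$ by adjoining the coordinate $s$ to an arc from Lemma 3. Choose $C$ with $\|\Delta\sigma\|^{p-1}\le C|\Delta s|$. Put $\phi(r)=|r|^{p-2}r$ and
$$N_j(s,x)=\min_{0\le t\le1}\{\phi(x_j-\sigma_j(t))+C|s-t|\}.$$
This function is Lipschitz on bounded sets. At $x=\sigma(s)$ the expression in braces is nonnegative, and it vanishes for $t=s$.

We have $\phi(r')-\phi(r)\ge2^{2-p}(r'-r)^{p-1}$ for $r'\ge r$. Taking minima gives
$$N_j(s,y)-N_j(s,x)\ge2^{2-p}(y_j-x_j)^{p-1}\quad\text{if }y_j\ge x_j.$$
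Thus the $j$th term of the inner product is at least $2^{2-p}|y_j-x_j|^p$, and we sum over $j$. $\square$

We can now construct the basic example with two criteria.

**Theorem 9.** *On some separable Hilbert space there are two mappings of class $\mathcal M(p,\gamma)$ that generate a $q$-arc. The space can be taken finite dimensional if $p\le2+2\gamma$ or $\gamma=1$.*

*Proof.* If $p\le2+2\gamma$, then $q=p/2$ and Lemma 7 applies. Assume $p>2+2\gamma$, and put
$$h=\frac1q=\frac1{p-1-\gamma},\qquad\beta=(1+\gamma)h.$$
Then $0<h<\beta<1$ and $1+\beta=ph$. Take the frequencies $\nu_j$ from Lemma 5(ii), and write $E_j(t)=e^{\mathrm i\nu_jt}$. In Steps 1–3, increments of curves are taken between $0\le s<t\le1$, and $\tau=t-s$.

*Step 1: reduction to a curve.* Suppose that we have a Hilbert space $H$, an operator $D\in L(H,H)$, a continuous affine mapping $B:H\to H$ with skew-adjoint linear part, and a curve $z$. Put $u(t)=tB(z(t))$. Suppose that $z$ and $u$ take values in a set $Q$ as in Lemma 6, and that
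$$\langle B(z(s)),\Delta z\rangle\gtrsim\tau^\beta,\qquad\|D\Delta z\|\asymp\tau^h,\qquad\|D\Delta u\|\lesssim\tau^h.\tag{5}$$
Skew-adjointness gives $\langle B(z(t)),\Delta z\rangle=\langle B(z(s)),\Delta z\rangle$. Therefore
$$\langle\Delta u,\Delta z\rangle=\tau\langle B(z(s)),\Delta z\rangle\gtrsim\tau^{ph},$$
so (2) holds. With $M$ from Lemma 6, set
$$M_0=M,\qquad M_1(x,y)=M(x,y)-(B(x),0).\tag{6}$$
Both mappings are Lipschitz and satisfy Lemma 6(iii). By Lemma 6(i), they generate the curve $(z,u)$.

*Step 2: the case $\gamma=1$.* Here $\beta=2h$. As in Assouad's embedding [13], we let widely separated frequencies share a coordinate. Let $n_0$ be a large integer, and read congruences modulo $n_0$. Put
$$Z_r(t)=\sum_{j\equiv r}\nu_j^{-h}E_j(t)\quad(0\le r<n_0),\qquad g(t)=-\sum_{j<l,\ j\equiv l}(\nu_j\nu_l)^{-h}\operatorname{Im}\big(E_l(t)\overline{E_j(t)}\big).$$
These series converge absolutely and uniformly. Take a $q$-arc $\zeta$ in $\mathbb R^n$. On $H=\mathbb R\times\mathbb C^{n_0}\times\mathbb R^n$, let
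$$z=(g,Z,\zeta),\qquad B(x_1,x_2,x_3)=(1,\mathrm ix_2,0),\qquad D=I,$$
and let $Q$ be a large ball. Separating the diagonal terms from the others, we obtain
$$\begin{aligned}\langle B(z(s)),\Delta z\rangle&=\Delta g+\sum_r\operatorname{Im}\big(Z_r(t)\overline{Z_r(s)}\big)\\&=\sum_j\nu_j^{-\beta}\sin(\nu_j\tau)-\sum_{j<l,\ j\equiv l}(\nu_j\nu_l)^{-h}\operatorname{Im}\big[(E_l(t)+E_l(s))\overline{\Delta E_j}\big].\end{aligned}$$
By Lemma 5(i), the last sum has absolute value at most
$$\frac4{b^{n_0h}-1}\sum_j\nu_j^{-\beta}\min\{1,\nu_j\tau\}\le\frac{C\tau^\beta}{b^{n_0h}-1},$$
where $C$ does not depend on $n_0$. For large $n_0$, Lemma 5(ii) thus gives $\langle B(z(s)),\Delta z\rangle\asymp\tau^\beta$.

Lemma 5(i) also gives $\|\Delta Z\|\lesssim\tau^h$. Since
$$\Delta g=\langle B(z(s)),\Delta z\rangle-\langle\mathrm iZ(s),\Delta Z\rangle,$$
we have $|\Delta g|\lesssim\tau^h$. The component $\zeta$ now ensures $\|\Delta z\|\asymp\tau^h$, and $\|\Delta u\|\lesssim\tau^h$ follows. So (5) holds. As $D=I$, the mappings (6) are of class $\mathcal M(p,1)$, and $(z,u)$ is a $q$-arc.

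*Step 3: a curve for $\gamma<1$.* Now $2\gamma h<\beta<2h$. On $H=\ell_2(\mathbb C)$, put
$$z(t)=\big(\nu_j^{-\beta/2}E_j(t)\big)_j,\qquad B(x)=\mathrm ix,\qquad(Dx)_j=\nu_j^{\beta/2-h}x_j,$$
$$Q=\{x:|\operatorname{Re}x_j|,\,|\operatorname{Im}x_j|\le\nu_j^{-\beta/2}\text{ for all }j\}.$$
Then $Q$ is compact, and
$$\langle B(z(s)),\Delta z\rangle=\sum_j\nu_j^{-\beta}\sin(\nu_j\tau),\qquad\|D\Delta z\|^2=\sum_j\nu_j^{-2h}|e^{\mathrm i\nu_j\tau}-1|^2.$$
The first sum is $\asymp\tau^\beta$. The second is $\lesssim\tau^{2h}$ by Lemma 5(i), and a term with $1\le\nu_j\tau\le2$ shows that it is $\gtrsim\tau^{2h}$. The estimate for $D\Delta u$ follows from $u(t)=\mathrm itz(t)$. Hence (5) holds, and $(Dz,Du)$ is a $q$-arc.

*Step 4: transfer of the mappings to this arc.* Identify $H^2$ with real $\ell_2$, and write $D$ also for $D\times D$. Let $\omega_n$ be the frequency attached to the $n$th real coordinate, so that each $\nu_j$ occurs four times. Define
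$$\chi(r)=\operatorname{sgn}(r)\min\{1,(|r|-1)_+\},\qquad\pi(r)=\int_0^r(1-|\chi(v)|)\,dv.$$
The functions $\chi,\pi,\pi'$ are bounded and Lipschitz. Moreover, $|\pi|\le2$, and $\pi(r)=r$ on $[-1,1]$. Since $\chi$ is nondecreasing, the oscillation of $\pi'$ on an interval is at most $|\Delta\chi|$. Consequently,
$$|\pi'(r)\Delta r-\Delta\pi|\le\Delta\chi\,\Delta r,\tag{7}$$
where $\pi'$ may be evaluated at either endpoint.

Fix $i\in\{0,1\}$. For $\xi\in\ell_2$, put
$$r_n=\omega_n^h\xi_n,\qquad\Theta=\big(\omega_n^{-\beta/2}\pi(r_n)\big)_n,\qquad c_n=\omega_n^{\beta/2}M_i(\Theta)_n,\qquad V=\xi-D\Theta.$$
We have $\Theta\in2Q\times2Q$. Lemma 6(ii) and $\mathrm iQ=Q$ then give $|c_n|\le5$. Define $\widehat M_i:\ell_2\to\ell_2$ by
$$\widehat M_i(\xi)_n=\omega_n^{-\gamma h}\big[c_n\pi'(r_n)+10\chi(r_n)\big]+V_n.\tag{8}$$
If $\xi=Dx$ with $x\in Q\times Q$, then $|r_n|\le1$, $\Theta=x$, and $V=0$. In that case $\widehat M_i(Dx)_n=\omega_n^{\beta/2-\gamma h}M_i(x)_n$. Hence $\widehat M_0$ and $\widehat M_1$ generate $(Dz,Du)$.

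We check monotonicity. The coordinate $V_n=\omega_n^{-h}(r_n-\pi(r_n))$ is a nondecreasing, $1$-Lipschitz function of $\xi_n$. Thus $\langle\Delta V,\Delta\xi\rangle\ge\|\Delta V\|^2$. By (7) and $|c_n|\le5$,
$$\Delta\big[c_n\pi'(r_n)+10\chi(r_n)\big]\,\Delta r_n\ge\Delta c_n\,\Delta\pi(r_n).$$
Multiply by $\omega_n^{-\beta}$ and sum, noting that $\omega_n^{-\beta}\Delta r_n=\omega_n^{-\gamma h}\Delta\xi_n$. This gives
$$\langle\Delta\widehat M_i,\Delta\xi\rangle\ge\langle\Delta M_i(\Theta),\Delta\Theta\rangle+\|\Delta V\|^2\gtrsim\|D\Delta\Theta\|^p+\|\Delta V\|^2.$$
Since $\xi=D\Theta+V$, the right side is $\gtrsim\|\Delta\xi\|^p$ on bounded sets.

It remains to check Hölder continuity. Given two distinct points, define $\tau>0$ by $\|\Delta\xi\|=\tau^h$, and put $\kappa_n=\min\{1,\omega_n\tau\}$. As $|\Delta r_n|\le(\omega_n\tau)^h$, the increments of $\pi(r_n)$, $\pi'(r_n)$, and $\chi(r_n)$ are $\lesssim\kappa_n^h$. Since $\beta<2h$, Lemma 5(i) gives
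$$\|\Delta\Theta\|^2\lesssim\sum_n\omega_n^{-\beta}\kappa_n^{2h}\lesssim\tau^\beta.$$
Because $M_i$ is Lipschitz and $|c_n|\le5$, we get $|\Delta c_n|\lesssim\kappa_n^{\beta/2}$. The increment of the bracket in (8) obeys the same bound. Since $2\gamma h<\beta$, Lemma 5(i) now gives
$$\|\Delta(\widehat M_i-V)\|^2\lesssim\sum_n\omega_n^{-2\gamma h}\kappa_n^\beta\lesssim\tau^{2\gamma h}=\|\Delta\xi\|^{2\gamma}.$$
As $V$ is nonexpansive, $\widehat M_i$ is of class $\mathcal M(p,\gamma)$. $\square$

## 3. Main Results

In this section, $K$ is a nonempty, bounded, closed, convex subset of a Banach space $X$. To each $x\in K$ is assigned a closed convex cone $P(x)\subsetneq\mathbb R^m$. We assume that $P_-=\bigcap_{x\in K}P(x)$ has nonempty interior. No continuity of $P$ is required.

**Definition 10.** Let $k\ge0$ be an integer. A mapping $A:K\times K\to L(X,\mathbb R^m)$ is *$(p,\gamma,k)$-semimonotone* if there are $e\in\operatorname{int}P_-$, $J\in L(X,\mathbb R^k)$, and $C>0$ such that, for all $u,v,x,y\in K$,

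(i) $\langle A(u,y)-A(u,x),y-x\rangle-\|y-x\|^pe\in P_-$;

(ii) $\|A(v,y)-A(u,x)\|\le C\big(|J(v-u)|+\|y-x\|^\gamma\big)$.

*Remark 11.* Such a mapping is generalized relaxed semimonotone in the sense of [5, Definition 11], with $\eta(y,x)=y-x$ and $\alpha(x,y)=\|y-x\|^pe$. Indeed, $A(\cdot,y)$ is completely continuous because $J$ has finite rank.

The restriction $p\ge2$ loses nothing. Dividing a segment into $n$ equal parts improves (i) by the factor $n^{2-p}$. Hence (i) cannot hold with $p<2$ unless $K$ is a point.

Let $\varphi:K\to\mathbb R^m$ be bounded and $P_-$-convex. We consider the problem of finding $x\in K$ such that
$$F(x,y):=\langle A(x,x),y-x\rangle+\varphi(y)-\varphi(x)\notin-\operatorname{int}P(x),\quad\forall y\in K.\tag{9}$$
Its solution set is denoted by $S$. This is problem (31) of [5] with $\eta(y,x)=y-x$ and $f(y,x)=\varphi(y)-\varphi(x)$. Other kernels $\eta$ are treated in Remark 16. Two special cases are the following.

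(I) For $\varphi=0$, it is the problem of Zheng [4].

(II) For $\varphi=0$, $m=1$, and $P(x)=[0,\infty)$, it is the problem of Chen [2].

We need the standard scalarization of (9).

**Lemma 12.** *Let $e\in\operatorname{int}P_-$. The set*
$$\Lambda=\{\lambda\in\mathbb R^m:\lambda\cdot e=1,\ \lambda\cdot z\ge0\text{ for all }z\in P_-\}$$
*is bounded. For each $x\in S$ there is $\lambda_x\in\Lambda$ with $\lambda_x\cdot F(x,y)\ge0$ for all $y\in K$.*

*Proof.* If $P_-$ contains the ball of radius $r$ about $e$, then $|\lambda|\le1/r$ on $\Lambda$. For $x\in S$, the convex set $F(x,K)+P_-$ misses the open convex cone $-\operatorname{int}P_-$. Separate these sets and normalize the separating functional. $\square$

We now prove the upper bound.

**Theorem 13.** *If $A$ is $(p,\gamma,k)$-semimonotone, then the solution set of (9) satisfies*
$$\overline{\dim}_BS\le(m-1)\max\Big\{\frac p2,\;p-1-\gamma\Big\}+k(p-1).$$

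*Proof.* Fix multipliers $\lambda_x$ as in Lemma 12. Let $\Pi$ be the orthogonal projection of $\mathbb R^m$ onto $e^\perp$. Put $T(x)=A(x,x)$ and $G=-\Pi F$. Since $K$ is bounded, $T$ is bounded and $\gamma$-Hölder. Thus $G$ is bounded, and for $a,x,y\in K$,
$$|G(x,y)-G(a,y)+G(a,x)|=|\Pi\langle Tx-Ta,y-x\rangle|\le C_1\|x-a\|^\gamma\|y-x\|.\tag{10}$$

For $x,y\in S$, Lemma 12 gives
$$\lambda_y\cdot\langle Ty-Tx,y-x\rangle=-\lambda_y\cdot\big(F(x,y)+F(y,x)\big)\le(\lambda_y-\lambda_x)\cdot G(x,y),$$
where we used $\lambda_y-\lambda_x\in e^\perp$. By Definition 10, the left side is at least $\|y-x\|^p-C'|J(y-x)|\,\|y-x\|$ for some constant $C'$. Young's inequality, with $p'=p/(p-1)$, then yields
$$\tfrac12\|y-x\|^p\le(\lambda_y-\lambda_x)\cdot G(x,y)+C_2|J(y-x)|^{p'}.\tag{11}$$

Fix $q_1>q$ and put $d_1=(m-1)q_1+k(p-1)$. Call $\Omega\subset S$ an *$r$-cell* if all $x,y\in\Omega$ satisfy
$$\|y-x\|\le r,\quad|\lambda_y-\lambda_x|\le r^{q_1},\quad|G(x,y)|\le r^{p-q_1},\quad|J(y-x)|\le r^{p-1}.$$

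For every $r>0$, the set $S$ is a finite union of $r$-cells. To see this, split $S$ into finitely many parts on which the bounded quantities $\lambda_x$, $Jx$, and $\varphi(x)$ have small oscillation. By (11), these parts have small diameter. Hence $G(x,y)$ is also small within each part.

We claim that there is a constant $C_0$ with the following property. For each $\theta\in(0,1)$ there is $r_0>0$ such that every $r$-cell with $r\le r_0$ is a union of at most $C_0\theta^{-d_1}$ cells of scale $\theta r$.

Choose $\delta\in(0,1/4]$ with $4\delta^2+2C_2\delta^{p'}\le1/4$. Given $\theta$, choose $r_0$ so that
$$C_1\theta^{q_1-p}r_0^{\,q_1+1+\gamma-p}\le\delta.$$
This is possible because $q_1>p-1-\gamma$. Let $\Omega$ be an $r$-cell with $r\le r_0$, and let $a\in\Omega$. Put $\rho=\theta r$, and define on $\Omega$
$$U_1(x)=\rho^{-q_1}\lambda_x,\qquad U_2(x)=\rho^{q_1-p}G(a,x),\qquad U_3(x)=\rho^{1-p}Jx.$$
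By (10) and the choice of $r_0$,
$$|\rho^{q_1-p}G(x,y)-\Delta U_2|\le\delta,\quad\forall x,y\in\Omega.\tag{12}$$

The values of $U_1+U_2$ lie in an affine space of dimension $m-1$. Since $q_1>p/2$, they form a set of diameter at most $\theta^{-q_1}+2\theta^{q_1-p}\le3\theta^{-q_1}$. The values of $U_3$ form a subset of $\mathbb R^k$ of diameter at most $\theta^{1-p}$. We can therefore split $\Omega$ into at most $C_0\theta^{-d_1}$ parts on which
$$|\Delta U_1+\Delta U_2|\le\delta,\qquad|\Delta U_3|\le\delta.\tag{13}$$
Here $C_0$ depends only on $m$, $k$, and $\delta$.

Let $x,y$ belong to the same part. By (12) and (13),
$$|\rho^{q_1-p}G(x,y)+\Delta U_1|\le2\delta.\tag{14}$$
Dividing (11) by $\rho^p$ and using (14), we obtain
$$\frac{\|y-x\|^p}{2\rho^p}\le-|\Delta U_1|^2+2\delta|\Delta U_1|+C_2\delta^{p'}\le-\tfrac12|\Delta U_1|^2+2\delta^2+C_2\delta^{p'}.$$
Hence $\rho^{-p}\|y-x\|^p+|\Delta U_1|^2\le1/4$. By (14), it follows that $\rho^{q_1-p}|G(x,y)|\le1/2+2\delta\le1$. Together with (13), these estimates show that each part is a $\rho$-cell, which proves the claim.

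Iterating the claim gives $n(S,\theta^jr_0)\lesssim(C_0\theta^{-d_1})^j$ for all $j\ge0$. Therefore
$$\overline{\dim}_BS\le d_1+\frac{\log C_0}{\log(1/\theta)}.$$
Let $\theta\to0$, and then let $q_1\to q$. $\square$

The next theorem shows that the bound is attained, even with a constant cone and with all solutions in the interior of a ball. We omit the case $m=1$, $k=0$, in which there is at most one solution. Put
$$\Sigma=\{t\in\mathbb R^{m-1}_+:t_1+\dots+t_{m-1}\le1\}.$$

**Theorem 14.** *Let $p\ge2$, $0<\gamma\le1$, $m\ge1$, $k\ge0$, and $m+k\ge2$. Take $P(x)=\mathbb R^m_+$ and $\varphi=0$. There exist a closed ball $K$ in a separable Hilbert space $X$ and a $(p,\gamma,k)$-semimonotone mapping $A$ with the following properties.*

(i) *The solution set $S$ lies in $\operatorname{int}K$, and there is a bijection $x:\Sigma\times[0,1]^k\to S$ with*
$$\|x(t,s)-x(t',s')\|\asymp|t-t'|^{1/q}+|s-s'|^{1/(p-1)}.\tag{15}$$

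(ii) *With $d$ as in (1), $S$ has positive and finite $d$-dimensional Hausdorff measure, and $n(S,r)\asymp r^{-d}$ for $0<r\le1$.*

(iii) *If $p>2$, then $S$ contains no nonconstant rectifiable path.*

*The space $X$ can be taken finite dimensional if $\gamma=1$, if $p\le2+2\gamma$, or if $m=1$.*

*Proof.* By Theorem 9, there are $M_0,M_1$ of class $\mathcal M(p,\gamma)$ on a space $H$ that generate a $q$-arc $\zeta$. Take $\sigma$ and $N$ from Lemma 8. Put $X=H^{m-1}\times(\mathbb R^n)^k$ and
$$x(t,s)=\big(\zeta(t_1),\dots,\zeta(t_{m-1});\,\sigma(s_1),\dots,\sigma(s_k)\big).$$
Then (15) holds. Let $K$ be a ball containing all these points in its interior.

For $u\in X$, let $J_lu$ be the first coordinate of its $l$th component in $\mathbb R^n$. Let $s_l(u)$ be the point of $[0,1]$ nearest to $J_lu$. For $v=(v_1,\dots,v_{m-1};w_1,\dots,w_k)$ and $1\le i\le m$, define $A_i(u,v)\in X$ as follows:

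- its $j$th component in $H$ is $M_1(v_j)$ if $j=i$, and $M_0(v_j)$ otherwise;
- its $l$th component in $\mathbb R^n$ is $N(s_l(u),w_l)$.

Regard $A=(A_1,\dots,A_m)$ as a mapping into $L(X,\mathbb R^m)$. Summing over the finitely many factors shows that it satisfies Definition 10, with $e$ a small positive multiple of $(1,\dots,1)$.

For $t\in\Sigma$, put $t_m=1-\sum_{i<m}t_i$ and $A^t=\sum_{i=1}^mt_iA_i$. The $j$th component of $A^t$ in $H$ is $(1-t_j)M_0(v_j)+t_jM_1(v_j)$. Hence the strictly monotone mapping $A^t(u,\cdot)$ vanishes at $x(t,s(u))$.

If $u=x(t,s)$, then $s(u)=s$. Thus $A^t(u,u)=0$, and so $u\in S$. Conversely, let $u\in S$. By Lemma 12, for some $t\in\Sigma$ the point $u$ solves the scalar variational inequality on $K$ for $A^t(u,\cdot)$. The point $x(t,s(u))$ solves the same inequality, and strict monotonicity shows that the two coincide. This proves (i).

By (15), a grid of sides $r^q$ in $t$ and $r^{p-1}$ in $s$ covers $S$ by $O(r^{-d})$ sets of diameter $O(r)$. On the other hand, a subset of $S$ of diameter $r$ has a preimage of Lebesgue measure $O(r^d)$. Since $\Sigma\times[0,1]^k$ has positive measure, (ii) follows.

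Finally, $q\le p-1$, so (15) shows that the inverse of $x$ satisfies a Hölder condition of exponent $q$. If $p>2$, then $q>1$. The composition of this inverse with a path parametrized by arc length then has derivative zero everywhere. This proves (iii). $\square$

For gradient mappings, the term $p-1-\gamma$ is absent.

**Theorem 15.** *Let $A(u,v)=T(v)$ be $(p,\gamma,0)$-semimonotone. Suppose that some $\Psi:K\to\mathbb R^m$ satisfies*
$$\Psi(y)-\Psi(x)=\int_0^1\langle T(x+t(y-x)),y-x\rangle\,dt,\quad\forall x,y\in K.$$
*Then $n(S,r)\lesssim r^{-(m-1)p/2}$ for $0<r\le1$. For all $p\ge2$ and $m\ge2$, the Hausdorff dimension $(m-1)p/2$ is attained by a Lipschitz mapping of this kind on a Euclidean ball.*

*Proof.* The mapping $\Phi=\Psi+\varphi$ is bounded. For $x,y\in S$, integrating Definition 10(i) along the segment and using Lemma 12 gives
$$\lambda_x\cdot(\Phi(y)-\Phi(x))\ge\frac1p\|y-x\|^p.$$
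Add the same inequality with $x$ and $y$ interchanged. With $\Pi$ as before,
$$\frac2p\|y-x\|^p\le-\Delta\lambda\cdot\Delta(\Pi\Phi)\le\frac14|\Delta(\lambda-\Pi\Phi)|^2.$$
Thus $S$ is a $(2/p)$-Hölder image of a bounded subset of an affine space of dimension $m-1$, and the estimate follows. For the example, repeat the proof of Theorem 14 with $k=0$, using Lemma 7 in place of Theorem 9. $\square$

*Remark 16.* Theorem 13 also covers variational-like inequalities with
$$\eta(y,x)=\eta_1(y-x)+\eta_2(y,x),$$
where $\eta_1:X\to X$ is bounded and linear, and $\eta_2:X\times X\to X$ is bounded, bilinear, and skew. Here $\eta(y,x)$ replaces $y-x$ in the pairings of Definition 10(i) and (9). Indeed, put
$$\langle\widetilde A(u,v),z\rangle=\langle A(u,v),\eta_1z+\eta_2(z,v)\rangle.$$
Since $\eta_2(y-x,x)=\eta_2(y-x,y)=\eta_2(y,x)$, the mapping $\widetilde A$ satisfies Definition 10 and gives the same solution set.

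*Remark 17.* The examples of Theorem 14 with $k=0$ satisfy all the hypotheses of [5, Theorem 10]. Those with $m=1$ satisfy all the hypotheses of [5, Theorem 15], on taking $\alpha=0$ there. Hence neither existence statement can be strengthened to uniqueness, to convexity of the solution set, or to connectedness by rectifiable paths. For every $p>2$, this remains so for $p$-monotone Lipschitz data in finite dimensions.

For $p>2$ and $m\ge2$, Theorem 13 improves the bound $(m-1+k)(p-1)$ obtained from Hölder stability. Letting $\gamma\to0$ in Theorem 14 shows that no smaller bound holds for all $\gamma$ at once. When $m\ge2$, $\gamma<1$, and $p>2+2\gamma$, our extremal examples lie in $\ell_2$, and we leave open whether (1) is then attained in a finite-dimensional space.
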